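\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\ein}{\eta_{\mathrm{in}}}
\newcommand{\nbf}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{A Cube-Root Law for the Identification of\\ Linear Systems under Nonlinear Policies}
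\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long one closed-loop trajectory must be in order to identify a linear system whose input is an arbitrary bounded policy plus an i.i.d.\ excitation. When the process noise drives every state directly, nonlinear policies are known to enjoy the same rates as linear ones. We remove this condition on the noise and find that the two can be exponentially far apart. If the amplitude of the policy is below the peak of the excitation, linear policies always allow identification from polynomially many samples, whereas the worst nonlinear policy requires $\exp(\Theta(\kappa^{1/3}))$ samples, where $\kappa$ is an effective controllability index. Above the peak, the law becomes $\exp(\Theta(\kappa^{1/2}))$. Least squares attains the upper bounds. The matching lower bounds hold for all estimators on every stable controllable system with small actuator noise. Random square waves restore a polynomial bound below the peak, while above it no excitation of the same amplitude can improve the exponent.
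\end{abstract}

\section{Introduction}

We study the estimation of $(A_*,B_*)$ in $x_{t+1}=A_*x_t+B_*u_t+w_t$ from one trajectory whose inputs have the form
\begin{equation}\label{eq:policy}
u_t=v_t+\eta_t,\qquad v_t=\pi_t\big(x_t,\{x_s,u_s,\eta_s\}_{s<t}\big),\qquad \|v_t\|\le a .
\end{equation}
Here $\eta_t$ is an excitation of peak amplitude $\eta_{\max}$, and the policies $\pi_t$ are arbitrary apart from the bound $a$. Such data arise in safe learning, where model predictive control (MPC), safety filters and saturating actuators make the feedback nonlinear.

\citet{li2023} asked whether i.i.d.\ excitation suffices in this situation, and how the guarantees compare with those for linear policies. They showed that least squares attains the usual $\tilde O(\sqrt{(n+m)/T})$ rate, for $n$ states and $m$ inputs, under every policy with bounded trajectories. Their proof needs $\mathrm{cov}(w_t)\succ0$. Each direction of the state then receives fresh noise at each step, before the policy can react.

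Many models lack this property. Examples are systems with delays, systems disturbed through their actuators, and input-output models written in state-space form. In such models the excitation needs some number $\kappa$ of steps to reach all directions of the state, and during those steps the policy sees it and can work against it. So the two questions remain for general linear systems.

\medskip
\noindent\textit{Questions: how much of an i.i.d.\ excitation can a bounded policy cancel? Can a nonlinear policy cancel more than a linear one?}

\nbf{Contributions.}
We answer both questions for each stable controllable pair $(A_*,B_*)$, up to constants in the exponent. With the number of inputs fixed, accuracy $\epsilon$ under the worst policy takes $\epsilon^{-2}$ times the following number of samples.

\begin{center}
\begin{tabular}{llcc}
\toprule
Policies & Excitation & $a<\eta_{\max}$ & $a>\eta_{\max}$\\
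\midrule
linear & i.i.d. & $\mathrm{poly}(\kappa)$ & $\exp(\Theta(\kappa^{1/2}))$\\
nonlinear & i.i.d. & $\exp(\Theta(\kappa^{1/3}))$ & $\exp(\Theta(\kappa^{1/2}))$\\
nonlinear & best design & $\mathrm{poly}(\kappa)$ & $\exp(\Theta(\kappa^{1/2}))$\\
\bottomrule
\end{tabular}
\end{center}

\noindent The table assumes small actuator noise and, in the first two rows, a symmetric scalar or rotation-invariant excitation. The index $\kappa$ is read off the controllability Gramians, with a threshold that depends on the exponent; see \eqref{eq:kappa}. It is always at least $n/m$, and it equals $n$ in every entry for a delay line.

The main result is the cube-root entry. It implies that a saturated linear controller of any fixed amplitude $a>0$ can hide part of any stable controllable single-input system of large order $n$ for $\exp(cn^{1/3})$ steps. On a chain of $n$ first-order lags the hiding lasts $e^{cn}$ steps, although for $a<\eta_{\max}$ polynomially many samples suffice under all linear policies. The upper bounds (Theorem~\ref{thm:upper}) allow any noise covariance. The lower bounds (Theorem~\ref{thm:lower}) allow the estimator to know the policy and the excitation.

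\nbf{Related works.} The closest results come from three areas.

\textit{System identification.}
For white-noise inputs, \citet{simchowitz2018} bound the least squares error through finite-horizon Gramians. \citet{tsiamis2021} show that degenerate noise can make identification exponentially hard in the controllability index, because the Gramian can be nearly singular. Our lower bounds have a different cause: we normalize the Gramian to the identity, and the loss is created by feedback. Input design is studied by \citet{wagenmaker2020}, who use periodic inputs, by \citet{chatzikiriakos2025}, and for nonlinear features by \citet{mania2022}. In these works the learner chooses the whole input.

\textit{Excitation in closed loop.}
That an added excitation yields consistency under feedback is classical \citep{lai1986,chen1991,forssell1999}. Finite-sample results for linear controllers include \citet{dean2019}, \citet{lee2020} and \citet{lale2021}. \citet{altawaha2026} estimate Markov parameters with the excitation as an instrument, and \citet{lu2022} build excitation conditions into robust MPC. \citet{musavi2026} extend the one-step argument of \citet{li2023} to analytic features, again with nonsingular noise. We know of no earlier superpolynomial separation between linear and nonlinear policies of the same amplitude.

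\textit{Bounded filters.}
Several of our tools have precedents elsewhere. For a scalar stationary input and a delay line, a loss of at most $\exp(O(\sqrt n))$ can be deduced from the Toeplitz bounds of \citet{cybenko1980}. Our use of subharmonicity for power series with bounded coefficients follows \citet{borwein1997}. Their method also underlies the $\exp(n^{1/3})$ bounds in trace reconstruction \citep{de2017,nazarov2017}, where the exponent comes from a different balance. The lower bounds use the window of \citet{dolph1946} and the idea, due to \citet{gunturk2003} in sigma-delta quantization, that a filter of bounded $\ell_1$ norm can have an exponentially deep notch.

\nbf{Notations.}
$\|\cdot\|$ is the Euclidean or spectral norm, $\rho(\cdot)$ the spectral radius, and $\sigma_{\min}(\cdot)$ the least singular value. We write $\ii=\sqrt{-1}$ and $\sgn(d)=d/\|d\|$, with $\sgn(0)=0$. Transposition does not conjugate, and frequencies are taken modulo $2\pi$. For a power series, $\|\cdot\|_{L^2}$ and $\|\cdot\|_\infty$ are norms on the unit circle with normalized measure, and $\|\cdot\|_{\ell_1}$ is the sum of the norms of the coefficients. The constants $c,C>0$ may change from line to line. They depend only on $m$, $a$, the law of $\eta_t$ (only on $\eta_{\max}$ for excitations that are not i.i.d.), and, from Section~\ref{sec:lower} on, a noise level $\nu$. They never depend on $n$, $A_*$, $B_*$ or the policy.

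\section{Problem formulation}

Let $x_t\in\R^n$, $u_t\in\R^m$, $z_t=(x_t^\top,u_t^\top)^\top$ and $\theta_*=(A_*,B_*)$, so that $x_{t+1}=\theta_*z_t+w_t$. The initial state is deterministic and the inputs follow \eqref{eq:policy} with measurable $\pi_t$. A policy is \emph{linear} if each $\pi_t$ is affine; it may be time-varying and have memory. The least squares estimator (LSE) is
\[
\hat\theta=(\hat A,\hat B)=\Big(\sum_{t<T}x_{t+1}z_t^\top\Big)V_T^{+},\qquad V_T=\sum_{t<T}z_tz_t^\top ,
\]
where $+$ denotes the pseudoinverse. Let $\F_t=\sigma(w_s,\eta_s:s<t)$.

\begin{assumption}[Bounded closed loop]\label{ass:bounded}
We have $\rho(A_*)\le1$, and almost surely $\|v_t\|\le a$ and $\|z_t\|\le b_z$ for all $t\ge0$.
\end{assumption}

The condition on $\rho(A_*)$ does not exclude unstable plants. If $K$ stabilizes $(A_*,B_*)$, apply the results to $(A_*+B_*K,B_*)$ with input $u_t-Kx_t$. When $V_T\succ0$, the LSE commutes with this change of regressors, so the learner need not know $K$. Any policy with $\|z_t\|\le b_z$ is then covered with $a=(1+\|K\|)b_z+\eta_{\max}$.

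\begin{assumption}[Process noise]\label{ass:w}
The $w_t$ are i.i.d., centered, independent of the excitation, and satisfy $\|w_t\|\le w_{\max}$. Their covariance $\Sigma_w$ may be singular.
\end{assumption}

\begin{example}[Singular noise]
Actuator noise $w_t=B_*\xi_t$ has a covariance of rank at most $m$. In an ARX or finite impulse response model, the state stacks past outputs and inputs, and noise enters only the newest output. Input delays likewise add states that receive no noise.
\end{example}

We consider two kinds of excitation.

\begin{definition}[I.i.d.\ excitation]
The $\eta_t$ are i.i.d.\ and centered, with $\eta_{\max}=\operatorname{ess\,sup}\|\eta_t\|<\infty$ and covariance $\Sigma_\eta\succeq\sigma_\eta^2I_m\succ0$. We set
\[
\ein=\min_{\|q\|=1}\operatorname{ess\,sup}\,q^\top\eta_t .
\]
\end{definition}

Thus $\ein$ is the radius of the largest centered ball in the convex hull of the support. For symmetric scalar laws and rotation-invariant laws, $\ein=\eta_{\max}$.

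\begin{definition}[Square-wave excitation]
Fix an amplitude $\eta_{\max}$ and a block length $\ell$. At each $t\in\{0,\ell,2\ell,\dots\}$, draw a fresh sign $\varsigma$, frequency $\Omega$ and unit vector $Z\in\Cx^m$, independently and uniformly. Set
$\eta_{t+j}=\varsigma\,\eta_{\max}\sgn\big(\re(Ze^{-\ii\Omega j})\big)$ for $0\le j<\ell$.
\end{definition}

\section{System identification error bound}\label{sec:upper}

The bound is stated through the $k$-step Gramians
\[
\Gamma_k=\sum_{j<k}A_*^j(B_*B_*^\top+\Sigma_w)(A_*^j)^\top,\qquad \bar\Gamma_k=\diag(\Gamma_k,I_m).
\]
When $\Gamma_k\succ0$, let $\bar b_k$ be any number that is at least $1+b_z^2/\sigma_{\min}(\bar\Gamma_k)$, and put $\Lambda_k=\log(ek\bar b_k)$.

\begin{theorem}[Estimation error bound]\label{thm:upper}
Let Assumptions~\ref{ass:bounded} and~\ref{ass:w} hold, and let $k\ge1$ satisfy $\Gamma_k\succ0$. For suitable constants $C_0$ and $C$, define $P_k$ in each of the following cases.
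\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item I.i.d.\ excitation and any policy: $P_k=\exp(Ck^{1/2})$.
\item I.i.d.\ excitation with $\ein>a$ and any policy: $P_k=\exp(Ck^{1/3})$.
\item I.i.d.\ excitation with $\ein>a$ and a linear policy: $P_k=Ck^6$.
\item Square-wave excitation with $\eta_{\max}>a$ and $\ell=\lceil C_0k\Lambda_k\rceil$, and any policy: $P_k=Ck^6$.
\end{enumerate}
If $0<\delta<1/2$ and $T\ge P_k\Lambda_k^2\,\bar b_k\log\frac{n+m}{\delta}$, then with probability at least $1-2\delta$ we have $V_T\succ0$ and
\[
\big\|(\hat\theta-\theta_*)\bar\Gamma_k^{1/2}\big\|^2\le P_k\Lambda_k^2\,w_{\max}^2\,\frac{n+m+\log(1/\delta)}{T}.
\]
\end{theorem}

If $\Sigma_w\succ0$, the choice $k=1$ gives the dependence on $n$ and $T$ found by \citet{li2023}. We do not optimize the dependence on $m$, $a$ or $\sigma_\eta$. In general a larger $k$ enlarges $\Gamma_k$, and $P_k$ is the price of relying on excitation that is $k$ steps old.

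The cube root has a simple explanation. To attenuate a direction of memory $k$ by $e^{-M}$, the policy must cut a notch of depth $e^{-M}$ and width about $M/k$ into the input spectrum. Such a notch requires answering the excitation within about $k/M^2$ steps. When $a<\ein$, a run of large excitations of that length overpowers the policy, and such a run has probability $e^{-Ck/M^2}$. Hence $M$ cannot exceed a multiple of $k/M^2$, that is, of $k^{1/3}$. The proofs below make this precise in both directions.

\subsection{Proof of Theorem~\ref{thm:upper}}

The main step is a lower bound on the excitation that survives the feedback.

\begin{lemma}[Surviving excitation]\label{lem:excite}
In the setting of Theorem~\ref{thm:upper}, for every $t$ (every multiple of $\ell$ in case \textup{(d)}),
\[
\sum_{j\ge0}e^{-j/(2k)}\,\E\big[z_{t+j}z_{t+j}^\top\mid\F_t\big]\succeq\bar\Gamma_k/D_k\qquad\text{a.s.}
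\]
Here $D_k=\exp(Ck^{1/2})$ in case \textup{(a)}, $D_k=\exp(Ck^{1/3})$ in case \textup{(b)}, and $D_k=Ck^4$ in cases \textup{(c)} and \textup{(d)}. In case \textup{(d)} this holds, with the same $D_k$, for every $\ell\ge Ck$.
\end{lemma}

We prove the lemma in Section~\ref{sec:excite}. We also use two published inequalities.

\begin{theorem}[\citealp{tropp2011}, Theorem 3.1]\label{thm:tropp}
Let $X_1,\dots,X_N$ be adapted $d\times d$ matrices with $0\preceq X_l\preceq RI$ and $\sum_l\E_{l-1}X_l\succeq\mu I$ a.s. Then $\sum_lX_l\succeq\frac\mu2I$ with probability at least $1-de^{-\mu/(8R)}$.
\end{theorem}

\begin{theorem}[\citealp{abbasi2011}, Theorem 1]\label{thm:selfnorm}
Let $z_t$ be $\mathcal G_t$-measurable. Let $\xi_t$ be real, $\mathcal G_{t+1}$-measurable, and centered $\sigma^2$-sub-Gaussian given $\mathcal G_t$. For fixed $V_0\succ0$, with probability at least $1-\delta$,
\[
\Big\|(V_0+V_T)^{-1/2}\sum_{t<T}z_t\xi_t\Big\|^2\le\sigma^2\Big(\log\frac{\det(V_0+V_T)}{\det V_0}+2\log\frac1\delta\Big).
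\]
\end{theorem}

We may assume $D_k\ge1$. In cases (a)--(c), set $\ell=\lceil2k\log(6kD_k\bar b_k)\rceil$. In case (d), choose $C_0$ so that the block length is at least this number and Lemma~\ref{lem:excite} applies. We have $z_tz_t^\top\preceq\bar b_k\bar\Gamma_k$ and $\sum_{j\ge\ell}e^{-j/(2k)}\le3ke^{-\ell/(2k)}$. So the terms $j\ge\ell$ in Lemma~\ref{lem:excite} contribute at most $\bar\Gamma_k/(2D_k)$, and
\[
\sum_{j<\ell}\E\big[z_{t+j}z_{t+j}^\top\mid\F_t\big]\succeq\bar\Gamma_k/(2D_k).
\]
Let $X_l$ be the sum of $\bar\Gamma_k^{-1/2}z_tz_t^\top\bar\Gamma_k^{-1/2}$ over the $l$th block of $\ell$ steps. Suppose that
\begin{equation}\label{eq:burnin}
T\ge32D_k\ell^2\bar b_k\log\tfrac{n+m}\delta .
\end{equation}
Then there are at least $T/(2\ell)$ complete blocks. Theorem~\ref{thm:tropp}, with $R=\ell\bar b_k$ and $\mu=T/(4\ell D_k)$, gives with probability at least $1-\delta$
\[
V_T\succeq V_0:=\frac{T}{8\ell D_k}\bar\Gamma_k .
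\]
We always have $V_T\preceq8\ell D_k\bar b_kV_0$.

Next let $\mathcal G_t$ be generated by the whole excitation sequence and by $w_0,\dots,w_{t-1}$. Apply Theorem~\ref{thm:selfnorm} to $q^\top w_t$, with $\sigma=w_{\max}$ and failure probability $5^{-n}\delta$, for each $q$ in a $\frac12$-net of the unit sphere of size at most $5^n$. On the event $V_T\succeq V_0$ we have $V_T^{-1}\preceq2(V_0+V_T)^{-1}$. Hence, with probability at least $1-2\delta$,
\begin{align*}
\|(\hat\theta-\theta_*)V_0^{1/2}\|^2&\le\Big\|V_T^{-1/2}\sum_{t<T}z_tw_t^\top\Big\|^2\\
&\le8w_{\max}^2\Big((n+m)\log(1+8\ell D_k\bar b_k)+2n\log5+2\log\tfrac1\delta\Big).
\end{align*}
Multiply by $8\ell D_k/T$. Both $\ell/k$ and $\log(1+8\ell D_k\bar b_k)$ are at most $C(\Lambda_k+\log D_k)$, and $\log D_k\le C\Lambda_k$ in cases (c) and (d). This gives the stated error bound, and shows that the stated condition on $T$ implies \eqref{eq:burnin}. \qed

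\subsection{Proof of Lemma~\ref{lem:excite}}\label{sec:excite}

A nonlinear policy has no transfer function. However, correlating all signals with one random variable $\psi$ produces deterministic sequences that still obey the linear dynamics. We first show that suitable variables $\psi$ force excitation, and then construct them in each case.

\nbf{Preparations.}
Fix a realization of the past and shift time so that $t=0$. All expectations are conditional on this past. Fix $\lambda=(\lambda_1,\lambda_2)\in\R^n\times\R^m$ and a number $\gamma\in[1/k,1]$, and put
\[
y_j=\lambda^\top z_j,\qquad Y=\sum_{j\ge0}e^{-\gamma j/2}\,\E y_j^2 .
\]
Since $\gamma\ge1/k$, it suffices to prove $\lambda^\top\bar\Gamma_k\lambda\le D_kY$.

Write $w_j=H\tilde w_j$, where $HH^\top=\Sigma_w$ and the $\tilde w_j$ are i.i.d.\ and centered with identity covariance in dimension $\operatorname{rank}\Sigma_w$. Define the rows $g_0=\lambda_2^\top$ and $f_0=0$, and for $l\ge1$ the rows $g_l=\lambda_1^\top A_*^{l-1}B_*$ and $f_l=\lambda_1^\top A_*^{l-1}H$. Then
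\begin{equation}\label{eq:conv}
y_j=\lambda_1^\top A_*^jx_0+\sum_{l=0}^j(g_lu_{j-l}+f_l\tilde w_{j-l}),\qquad
\lambda^\top\bar\Gamma_k\lambda=\sum_{l=0}^k\big(\|g_l\|^2+\|f_l\|^2\big).
\end{equation}
For a real centered $\psi$ of finite variance, let
\[
g(s)=\sum_jg_je^{-js},\quad f(s)=\sum_jf_je^{-js},\quad U_\psi(s)=\sum_j\E[u_j\psi]e^{-js},\quad F_\psi(s)=\sum_j\E[y_j\psi]e^{-js}.
\]
These functions are analytic on $\re s>0$ by Assumption~\ref{ass:bounded}. Cauchy--Schwarz and $\sum_je^{-\gamma j/2}\le3/\gamma$ give
\begin{equation}\label{eq:F}
|F_\psi(s)|^2\le3\gamma^{-1}Y\,\E\psi^2\qquad\text{for }\re s\ge\gamma/2 .
\end{equation}
If $\psi$ is independent of the process noise, \eqref{eq:conv} gives $F_\psi=gU_\psi$.

Say that the loop \emph{has $(h,Q)$-probes} if, for every $\omega\in\R$ and every unit $\zeta\in\Cx^m$, there is a centered $\psi$, independent of the process noise, such that
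\begin{equation}\label{eq:probe}
\E\psi^2\le Q,\qquad\sup_j\|\E[u_j\psi]\|\le C,\qquad|\zeta^\top U_\psi(h+\ii\omega)|\ge c/h .
\end{equation}

\begin{lemma}[Probes force excitation]\label{lem:probe}
If the loop has $(h,Q)$-probes with $\gamma\le h\le C$, then
\[
\lambda^\top\bar\Gamma_k\lambda\le C(1+Q)\,\gamma^{-3}\exp\big(2k\gamma+Ch/\gamma\big)\,Y .
\]
\end{lemma}

\begin{proof}
Fix $\omega$, and let $s_0=h+\ii\omega$ and $s_1=\gamma+\ii\omega$. Choose probes $\psi_1,\dots,\psi_m$ in turn, each for a vector $\zeta$ that annihilates the previously obtained vectors $U_{\psi_l}(s_0)$. Each new vector is then at distance at least $c/h$ from the span of the earlier ones. So the matrix $U=(U_{\psi_1},\dots,U_{\psi_m})$ and the row $F=(F_{\psi_1},\dots,F_{\psi_m})$ satisfy
\[
F=gU,\qquad|\det U(s_0)|\ge(c/h)^m .
\]

Let $\mathcal C$ be the circle with center $s_0$ and radius $R=h-\gamma/2$. On $\mathcal C$ we have $\gamma/2\le\re s\le2h\le C$. Hence $\|U(s)\|\le b/\re s$ on $\mathcal C$ for a constant $b$, and
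\[
\phi(s):=m\log\frac b{\re s}-\log|\det U(s)|\ge0 .
\]
The mean of $\log\re s$ over $\mathcal C$ is $\log\big((h+\sqrt{h^2-R^2})/2\big)\ge\log(h/2)$. By Jensen's formula, the mean of $\log|\det U|$ is at least $m\log(c/h)$. So the mean of $\phi$ is at most $m\log(2b/c)$, which is a constant.

The determinant has finitely many zeros on $\mathcal C$. Away from them, \eqref{eq:F} and the bound $\|U^{-1}\|\le\|U\|^{m-1}/|\det U|$ give
\[
\|g(s)\|\le\|F(s)\|\,\frac{\re s}{b}\,e^{\phi(s)}\le C\sqrt{QY/\gamma}\;e^{\phi(s)} .
\]
The point $s_1$ lies inside $\mathcal C$ at distance $\gamma/2$ from it, so its Poisson kernel is at most $4h/\gamma$. Since $\log\|g\|$ is subharmonic and $\phi\ge0$, we obtain
\begin{equation}\label{eq:g}
\|g(s_1)\|^2\le CQ\gamma^{-1}e^{Ch/\gamma}\,Y .
\end{equation}

To bound $f$, take $\psi=q^\top\tilde w_0$ for a real unit vector $q$. Now \eqref{eq:conv} gives $F_\psi=gU_\psi+fq$. Also $\|\E[u_j\psi]\|=\|\E[v_j\psi]\|\le a$, so $\|U_\psi(s_1)\|\le2a/\gamma$. Therefore
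\[
|f(s_1)q|\le\sqrt{3Y/\gamma}+2a\gamma^{-1}\|g(s_1)\| .
\]
We have $\|f(s_1)\|^2\le2\sup_q|f(s_1)q|^2$. Together with \eqref{eq:g}, this yields
\[
\|g(s_1)\|^2+\|f(s_1)\|^2\le C(1+Q)\gamma^{-3}e^{Ch/\gamma}\,Y .
\]
By Parseval's identity, the average of the left side over $\omega$ is $\sum_le^{-2\gamma l}(\|g_l\|^2+\|f_l\|^2)$. By \eqref{eq:conv}, this is at least $e^{-2k\gamma}\lambda^\top\bar\Gamma_k\lambda$.
\end{proof}

\nbf{Case (a): one impulse.}
Let $q$ be the longer of $\re\zeta$ and $\im\zeta$, scaled to unit length, so that $|\zeta^\top q|\ge1/\sqrt2$. Take $\psi=q^\top\Sigma_\eta^{-1}\eta_0$. Then $\E\psi^2\le\sigma_\eta^{-2}$ and $\E[u_0\psi]=q$, while $\|\E[u_j\psi]\|\le a/\sigma_\eta$ for $j\ge1$. With the constant $h=\log(e+4a/\sigma_\eta)\ge1$,
\[
|\zeta^\top U_\psi(h+\ii\omega)|\ge\frac1{\sqrt2}-\frac{a}{\sigma_\eta(e^h-1)}\ge\frac14 .
\]
Lemma~\ref{lem:probe} with $\gamma=k^{-1/2}$ gives $D_k=\exp(Ck^{1/2})$.

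\nbf{A criterion for cases (b)--(d).}
Let $\beta=(a+\ein)/2$ in cases (b) and (c), and $\beta=\eta_{\max}$ in case (d). For $h\le1$, put
\[
\Delta=\beta-a>0,\qquad L=\big\lceil h^{-1}\log(16\eta_{\max}/\Delta)\big\rceil,\qquad d_j=\re(\zeta e^{-\ii\omega j}).
\]
The real and imaginary parts of a unit vector have norms that sum to at least one. Replacing $\zeta$ by $\ii\zeta$ does not affect \eqref{eq:probe}, so we may assume $\sum_je^{-hj}\|d_j\|\ge\frac12\sum_je^{-hj}$. We claim that the last two conditions in \eqref{eq:probe} follow from
\begin{equation}\label{eq:crit}
\begin{gathered}
\|\E[v_j\psi]\|\le a\quad\text{and}\quad\|\E[\eta_j\psi]\|\le\eta_{\max}\quad\text{for all }j,\\
d_j^\top\E[\eta_j\psi]\ge\beta\|d_j\|-\Delta/8\quad\text{for }j<L .
\end{gathered}
\end{equation}
Indeed, $d_j^\top\E[u_j\psi]$ is then at least $\Delta\|d_j\|-\Delta/8$ for $j<L$, and at least $\Delta\|d_j\|-2\eta_{\max}$ for $j\ge L$. Hence
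\[
\re\big(\zeta^\top U_\psi(h+\ii\omega)\big)=\sum_je^{-hj}d_j^\top\E[u_j\psi]\ge\frac{\Delta/2-\Delta/8-2\eta_{\max}e^{-hL}}{1-e^{-h}}\ge\frac\Delta{4h}.
\]

\nbf{Case (b): a rare run.}
The function $q\mapsto\Pb(q^\top\eta_0>\beta)$ is positive and lower semicontinuous on the unit sphere, so its minimum $p$ is positive. Each of the two events
\[
\mathcal E^\pm=\{\pm d_j^\top\eta_j\ge\beta\|d_j\|\text{ for all }j<L\}
\]
has probability at least $p^L$. Take
\[
\psi=\frac{\one_{\mathcal E^+}}{2\Pb(\mathcal E^+)}-\frac{\one_{\mathcal E^-}}{2\Pb(\mathcal E^-)} .
\]
This variable is centered, with $\E|\psi|\le1$ and $\E\psi^2\le p^{-L}\le e^{C/h}$. The first line of \eqref{eq:crit} follows from $\E|\psi|\le1$, and the second from the definition of $\mathcal E^\pm$. Choose $h=k^{-1/3}$ and $\gamma=k^{-2/3}$. Then $1/h=h/\gamma=k\gamma=k^{1/3}$, and Lemma~\ref{lem:probe} gives $D_k=\exp(Ck^{1/3})$.

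\nbf{Case (c): a linear statistic.}
Let $q_j=\beta\sgn(d_j)$ for $j<L$ and $q_j=0$ otherwise. Take $\psi=\sum_jq_j^\top\Sigma_\eta^{-1}\eta_j$. Then $\E[\eta_j\psi]=q_j$ and $\E\psi^2\le L\beta^2/\sigma_\eta^2$. By linearity,
\[
v_j=\bar v_j+\sum_{l<j}(M_{jl}\eta_l+N_{jl}w_l)
\]
with coefficients determined by the past. The bound $\|v_j\|\le a$ holds on the product of the supports of the noises, and by convexity on the product of their convex hulls. The latter contains the two sequences $(q_l,0)_l$ and $(-q_l,0)_l$. Thus $\|\bar v_j\pm\sum_lM_{jl}q_l\|\le a$, and so $\|\E[v_j\psi]\|=\|\sum_lM_{jl}q_l\|\le a$. This proves \eqref{eq:crit}. With $h=\gamma=1/k$ we have $Q\le Ck$, so $D_k=Ck^4$.

\nbf{Case (d): a matching square wave.}
Let $h=\gamma=1/k$ and suppose $\ell\ge L$. Put $\chi=\Delta/(32\beta)$. For the current block, the event $\mathcal E=\{\|Z-\zeta\|\le\chi,\ |\Omega-\omega|\le\chi/L\}$ has probability at least $c/L$. Take $\psi=\varsigma\one_{\mathcal E}/\Pb(\mathcal E)$. It is centered, with $\E|\psi|=1$ and $\E\psi^2\le Ck$. On $\mathcal E$ and for $j<L$, the vector $d_j'=\re(Ze^{-\ii\Omega j})$ is within $2\chi$ of $d_j$. Hence
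\[
d_j^\top\sgn(d_j')\ge\|d_j'\|-2\chi\ge\|d_j\|-4\chi .
\]
This proves \eqref{eq:crit}, and again $D_k=Ck^4$. \qed

\section{Matching lower bound}\label{sec:lower}

In this section $\rho(A_*)<1$, the pair $(A_*,B_*)$ is controllable, and $x_0=0$. Let
$W_k=\sum_{j<k}A_*^jB_*B_*^\top(A_*^j)^\top$. We choose state coordinates in which $W_\infty=I_n$, so that white noise in open loop excites all directions equally. For $\alpha\in\{0,\frac13,\frac12\}$, define the \emph{effective controllability index}
\begin{equation}\label{eq:kappa}
\kappa_\alpha=\min\{k\ge1:\ W_k\succeq e^{-k^\alpha}W_\infty\}.
\end{equation}
It does not depend on the coordinates, and $\kappa_\alpha\ge n/m$ by counting ranks.

In our coordinates $W_k=I-A_*^k(A_*^k)^\top$. Thus $\|A_*\|\le1$, $\|B_*\|\le1$ and $\|A_*^k\|\le1-\sigma_{\min}(W_k)/2$. It follows that
\begin{equation}\label{eq:G}
1\le G:=\sum_{j\ge0}\|A_*^jB_*\|\le\frac{2k}{\sigma_{\min}(W_k)}\qquad\text{for every }k\ge1 .
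\end{equation}
We use actuator noise $w_t=B_*\xi_t$. The coordinates of $\xi_t$ are independent with density $\nu^{-1}\cos^2(\pi x/(2\nu))$ on $[-\nu,\nu]$, for a fixed $\nu>0$. Put $r_{\max}=\eta_{\max}+\nu\sqrt m$.

\begin{theorem}[Lower bound for every system]\label{thm:lower}
Consider either of two settings.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item $\alpha=1/3$, $a>0$ is arbitrary, and the excitation is i.i.d.
\item $\alpha=1/2$, $a>r_{\max}$, and the excitation follows any causal rule with $\|\eta_t\|\le\eta_{\max}$. The rule may be randomized and may depend on the data.
\end{enumerate}
For every pair $(A_*,B_*)$ with $\kappa_\alpha\ge C$, there is a policy with the following property; it is saturated linear in \textup{(i)} and linear in \textup{(ii)}. For each $0<\epsilon\le c/G$ there is a stable $A'$ with $\|A'-A_*\|=2\epsilon\|B_*\|$ such that Assumption~\ref{ass:bounded} holds for both $(A_*,B_*)$ and $(A',B_*)$, and every estimator $\tilde A$ satisfies
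\[
\max_{A\in\{A_*,A'\}}\Pb_A\big(\|\tilde A-A\|\ge\epsilon\|B_*\|\big)\ge\frac14
\qquad\text{whenever}\qquad T\le\epsilon^{-2}\exp(c\,\kappa_\alpha^{\alpha}).
\]
\end{theorem}

The factor $\|B_*\|$ is the scale of the noise. On the same instances, Theorem~\ref{thm:upper} takes the following matching form.

\begin{corollary}[Sample complexity]\label{cor:match}
Let $0<\epsilon\le1$, and let $A$ be $A_*$ or one of the matrices $A'$ constructed for Theorem~\ref{thm:lower}. Under every policy with $\|v_t\|\le a$ that is allowed in the respective case of Theorem~\ref{thm:upper}, the LSE satisfies $\|\hat A-A\|<\epsilon\|B_*\|$ with probability at least $0.9$ as soon as
\[
T\ge\epsilon^{-2}\times
\begin{cases}
\exp\big(C\kappa_{1/2}^{1/2}\big)&\text{in case \textup{(a)}},\\[2pt]
\exp\big(C\kappa_{1/3}^{1/3}\big)&\text{in case \textup{(b)}},\\[2pt]
C\kappa_0^9&\text{in cases \textup{(c)} and \textup{(d)}}.
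\end{cases}
\]
\end{corollary}

Theorem~\ref{thm:lower} and Corollary~\ref{cor:match} together give the table in the introduction.

\subsection{Proof of Theorem~\ref{thm:lower}}

We find a direction of the state that responds only to a narrow band of frequencies, and then a policy that removes this band from the input. Write $\mathcal B(\omega,\gamma)$ for the set of points $e^{\ii\vartheta}$ with $\vartheta$ within $\gamma$ of $\omega$ or of $-\omega$. The next two lemmas are proved in the appendix.

\begin{lemma}[Notch filters]\label{lem:notch}
Let $\omega\in\R$, $\gamma>0$ and an integer $M\ge1$ satisfy $h:=M\gamma\le1/8$. There is a real series $S(z)=1+\sum_{j\ge1}s_jz^j$, analytic on the closed unit disc, with
\begin{equation}\label{eq:notch}
\|S\|_\infty\le6,\qquad|S|\le6\cdot2^{-M}\ \text{ on }\mathcal B(\omega,\gamma),
\end{equation}
and $\sum_js_j^2\le16h$. Moreover, for each $\chi\in(0,1]$ there is $h_\chi>0$, depending only on $\chi$, such that for $h\le h_\chi$ some series of this form satisfies \eqref{eq:notch} and $\sum_j|s_j|\le1+\chi$.
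\end{lemma}

\begin{lemma}[Testing]\label{lem:test}
Let $A'=A_*+2\epsilon B_*q\lambda^\top$ with $\|q\|=1$. For any policy and any excitation rule, the total variation distance between the laws of the data up to time $T$ under $A_*$ and under $A'$ is at most
\[
\frac14+\frac{16\pi^2\epsilon^2}{\nu^2}\,\E_{A_*}\sum_{t<T}(\lambda^\top x_t)^2 .
\]
\end{lemma}

\nbf{Preparations.}
In setting (i), let $c_0=\min\{1/16,\ a^2/(64mr_{\max}^2)\}$. In setting (ii), fix $\chi\in(0,1]$ with $(1+\chi)^2r_{\max}\le a$, and let $c_0=\min\{1/16,\ h_\chi/2\}$. Let $k+1$ be the least positive integer with $\sigma_{\min}(W_{k+1})\ge e^{-c_0(k+1)^\alpha/4}$. Then $k+1\ge\kappa_\alpha$, so we may assume that $k$ exceeds any given constant. Set
\[
\varrho=e^{-c_0k^\alpha/4},\qquad\gamma=c_0k^{\alpha-1},\qquad M=\lceil k^\alpha\rceil,\qquad h=M\gamma\le2c_0k^{2\alpha-1}.
\]
By minimality, $\sigma_{\min}(W_k)<\varrho$. Also $\sigma_{\min}(W_{k+1})\ge\varrho/2$, so \eqref{eq:G} gives $G\le8k/\varrho$.

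\nbf{Step 1: a narrowband direction.}
For $\lambda\in\Cx^n$ put $R_\lambda(z)=\sum_j\lambda^\top A_*^jB_*z^j$. Since $W_\infty=I$, we have $\|R_\lambda\|_{L^2}=\|\lambda\|$. We claim that there are a frequency $\omega$ and a real unit vector $\lambda$ with
\begin{equation}\label{eq:narrow}
\|R_\lambda(z)\|\le Ck^{3/2}\sqrt\varrho\qquad\text{for }|z|=1,\ z\notin\mathcal B(\omega,\gamma).
\end{equation}

Take a real unit $\lambda_0$ with $\lambda_0^\top W_k\lambda_0<\varrho$. Split $R_{\lambda_0}=R^{\rm head}+R^{\rm tail}$ into the powers below $k$ and the rest. Then $\|R^{\rm head}\|_{L^2}^2\le\varrho$, $\|R^{\rm tail}\|_{L^2}^2\ge1-\varrho$ and $\|R^{\rm tail}\|_\infty\le G$. With $\mathsf T_k$ the Chebyshev polynomial, Dolph's window
\[
p(e^{\ii\vartheta})=e^{\ii k\vartheta/2}\,\frac{\mathsf T_k\big(\cos(\vartheta/2)/\cos(\gamma/2)\big)}{\mathsf T_k\big(1/\cos(\gamma/2)\big)}
\]
is a polynomial of degree $k$ in $e^{\ii\vartheta}$ with $\|p\|_\infty=p(1)=1$. Cauchy--Schwarz gives $\|p\|_{L^2}^2\ge1/(k+1)$. Since $1/\cos(\gamma/2)\ge\cosh(\gamma/2)$, we also have
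\[
|p(e^{\ii\vartheta})|\le1/\cosh(k\gamma/2)\le2\varrho^2\qquad\text{for }\gamma\le|\vartheta|\le\pi .
\]

Let $\lambda_\omega^\top=\lambda_0^\top p(e^{\ii\omega}A_*)$. Comparing coefficients shows that $R_{\lambda_\omega}$ is the part of $p(e^{\ii\omega}/z)R_{\lambda_0}(z)$ with nonnegative powers of $z$. Therefore
\[
R_{\lambda_\omega}(z)=p(e^{\ii\omega}/z)R^{\rm tail}(z)+E_\omega(z),
\]
where $E_\omega$ is a polynomial of degree below $k$ with $\|E_\omega\|_{L^2}\le\sqrt\varrho$, and hence $\|E_\omega\|_\infty\le\sqrt{k\varrho}$. Averaged over $\omega$, the squared $L^2$ norm of the first term is at least $(1-\varrho)/(k+1)$. So for large $k$, some $\omega$ has $\|\lambda_\omega\|\ge1/(2\sqrt k)$. For $\vartheta$ farther than $\gamma$ from $\omega$,
\[
\|R_{\lambda_\omega}(e^{\ii\vartheta})\|\le2\varrho^2G+\sqrt{k\varrho}\le17k\sqrt\varrho .
\]
Since $R_{\bar\lambda}(z)=\overline{R_\lambda(\bar z)}$, the same bound holds outside $\mathcal B(\omega,\gamma)$ for $\re\lambda_\omega$ and $\im\lambda_\omega$. One of these vectors has norm at least $1/\sqrt{8k}$. Normalizing it proves \eqref{eq:narrow}.

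\nbf{Step 2: the policy and the alternative.}
Take $S$ from Lemma~\ref{lem:notch}, using its first assertion in setting (i) and its second in setting (ii). Since $2^{-M}\le\varrho^2$ and $\|R_\lambda\|_\infty\le G\le8k/\varrho$, the bounds \eqref{eq:notch} and \eqref{eq:narrow} give
\begin{equation}\label{eq:RS}
\|R_\lambda S\|_\infty^2\le Ck^3\varrho .
\end{equation}
The policy computes from the data
\[
r_t=B_*^+(x_{t+1}-A_*x_t-B_*v_t),\qquad v_t^0=\sum_{j=1}^ts_jr_{t-j}.
\]
In setting (i), $v_t$ is the projection of $v_t^0$ onto the ball of radius $a$. In setting (ii), $v_t=v_t^0$. The same formulas, with $A_*$ as the nominal model, are used under both hypotheses.

Let $q$ be a unit vector with $\|B_*q\|=\|B_*\|$, and set $A'=A_*+2\epsilon B_*q\lambda^\top$. We may assume $2\epsilon G\le1/2$. As formal power series,
\begin{equation}\label{eq:feedback}
(I-zA_*)^{-1}B_*=(I-zA')^{-1}B_*\,\big(I-2\epsilon z\,qR_\lambda(z)\big),
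\end{equation}
and $\|2\epsilon z\,qR_\lambda\|_{\ell_1}\le1/2$. Hence $\sum_j\|(A')^jB_*\|\le2G$. State feedback preserves controllability, so $A'$ is stable.

Under both hypotheses,
\begin{equation}\label{eq:state}
x_{t+1}=A_*x_t+B_*(v_t+r_t).
\end{equation}
Under $A_*$ we have $r_t=B_*^+B_*(\eta_t+\xi_t)$, so $\|r_t\|\le r_{\max}$. Under $A'$, the residual $r_t$ has an additional term of norm at most $2\epsilon|\lambda^\top x_t|$.

In setting (i), $\|v_t\|\le a$ by construction. In setting (ii), we show by induction that $\|v_t\|\le a$ and $\|r_t\|\le(1+\chi)r_{\max}$. If this holds before time $t$, then $\|v_t\|\le(1+\chi)^2r_{\max}\le a$, and \eqref{eq:state} gives $\|x_t\|\le2aG$. Thus $\|r_t\|\le r_{\max}+4\epsilon aG\le(1+\chi)r_{\max}$ for $\epsilon\le c/G$. Both systems are stable with bounded inputs, so Assumption~\ref{ass:bounded} holds.

\nbf{Step 3: the direction stays hidden.}
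Work under $A_*$, and let $o_t=v_t-v_t^0$ be the saturation error. The sequence $v+r$ is the output of the filter $S$ driven by $r$, plus $o$. By \eqref{eq:state}, causality and Parseval's identity, every sample path satisfies
\begin{equation}\label{eq:energy}
\sum_{t<T}(\lambda^\top x_t)^2\le2\|R_\lambda S\|_\infty^2\sum_{t<T}\|r_t\|^2+2G^2\sum_{t<T}\|o_t\|^2 .
\end{equation}
In setting (ii), $o_t=0$. In setting (i), the $r_t$ are independent and centered. Hoeffding's inequality in each coordinate gives $\Pb(\|v_t^0\|\ge x)\le2me^{-x^2/(2\sigma^2)}$, where $\sigma^2=16mhr_{\max}^2$. Our choice of $c_0$ ensures $2\sigma^2\le a^2k^{-1/3}$. Therefore
\[
\E\|o_t\|^2=\int_0^\infty2x\,\Pb(\|v_t^0\|>a+x)\,dx\le4m\sigma^2e^{-a^2/(2\sigma^2)}\le Ce^{-k^{1/3}}\le C\varrho^4 .
\]
In both settings, \eqref{eq:RS}, \eqref{eq:energy} and $G\le8k/\varrho$ now give
\begin{equation}\label{eq:hidden}
\E_{A_*}\sum_{t<T}(\lambda^\top x_t)^2\le Ck^3e^{-c_0k^\alpha/4}\,T .
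\end{equation}

Suppose $T\le\epsilon^{-2}\exp(c_0\kappa_\alpha^\alpha/8)$. Since $k\ge\kappa_\alpha-1$ is large, Lemma~\ref{lem:test} bounds the total variation distance by $1/2$. No estimate is at distance less than $\epsilon\|B_*\|$ from both $A_*$ and $A'$. So the two error probabilities sum to at least $1/2$. \qed

\subsection{Proof of Corollary~\ref{cor:match}}

Take $k=\kappa_\alpha$, with $\alpha=1/2$ in case (a), $\alpha=1/3$ in case (b), and $\alpha=0$ in cases (c) and (d). Truncate \eqref{eq:feedback} to its first $k$ coefficients. This writes the $k$-step reachability matrix of $A_*$ as that of $A'$ times a block Toeplitz matrix of norm at most $3/2$. So $\sigma_{\min}(\bar\Gamma_k)\ge\frac49e^{-k^\alpha}$ for both systems.

By \eqref{eq:G} and $\sum_j\|(A')^jB_*\|\le2G$, we can take $b_z\le CG\le Cke^{k^\alpha}$, and hence $\bar b_k=Ck^2e^{3k^\alpha}$. Finally, $n\le mk$ and $w_{\max}\le\nu\sqrt m\,\|B_*\|$. Substitute these bounds into Theorem~\ref{thm:upper} with $\delta=1/20$, using $\Lambda_k^2\le Ck$ when $\alpha=0$. \qed

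\begin{remark}[Gaussian excitation]
For a stable system and $\eta_t\sim N(0,\sigma_\eta^2I_m)$, the exponent is $1/3$ at every saturation level $a$. The proof of the lower bound in setting (i) uses only that the $r_t$ are independent, centered and sub-Gaussian. For the upper bound, couple the first $T$ excitations, with probability $1-\delta$, to Gaussians conditioned on a ball of radius $3a+C\sqrt{\log(T/\delta)}$. In case (b), take $\beta=2a$ and add the condition $\|\eta_j\|\le3a$, $j<L$, to the events $\mathcal E^\pm$. The argument then holds with $3a$ in place of $\eta_{\max}$, and $p$ is bounded below independently of the radius. So Theorem~\ref{thm:upper}(b) holds with probability $1-3\delta$, and the radius enters only through $b_z$.
\end{remark}

\section{Applications to safe learning}

We first give two systems on which linear and nonlinear policies separate, and then discuss two standard controllers. In both examples $a<\ein$.

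\begin{example}[Delay line]
Let $A_*=J$ be the lower shift matrix and $B_*=e_1$. Then $W_\infty=I$, $G=n$, and $\kappa_\alpha=n$ for all $\alpha$. For $\epsilon\le c/n$, the sample complexity under i.i.d.\ excitation is $\epsilon^{-2}\exp(\Theta(n^{1/3}))$ for the worst nonlinear policy. It is at most $\epsilon^{-2}\mathrm{poly}(n)$ for all linear policies.
\end{example}

The bound for linear policies is polynomial for every system, in terms of $n$ and the time constant $\tau=1/(1-\rho(A_*))$. To see this, write the contraction $A_*$ in Schur form, as a diagonal matrix plus a strictly triangular one of norm at most $2$. In the expansion of the $k$th power, all products with $n$ or more triangular factors vanish. So $\|A_*^k\|\le n(2k)^ne^{-(k-n)/\tau}$ for $k\ge n$, which gives
\begin{equation}\label{eq:kappa0}
\kappa_0\le Cn\tau\log(en\tau),\qquad G\le2e\kappa_0 .
\end{equation}

\begin{example}[An exponential separation]
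Consider $n\ge10$ first-order lags in series,
\[
A_*=(1-n^{-2})I+n^{-2}J,\qquad B_*=n^{-2}e_1 .
\]
Let $X$ be the time of the $n$th success in Bernoulli trials with success probability $n^{-2}$. Then $g_j:=e_n^\top A_*^jB_*=\Pb(X=j+1)$. Since $\E X=n^3$, Markov's inequality and Cauchy--Schwarz give $\sum_jg_j^2\ge1/(8n^3)$. For $k\le n^3/e^2$, a union bound gives
\[
\sum_{j<k}g_j^2\le\Pb(X\le k)^2\le(ek/n^3)^{2n}\le e^{-2n}.
\]
The ratio of the two sums is at most $8n^3e^{-2n}<e^{-n}\le e^{-k^{1/3}}$. Hence $\kappa_{1/3}>n^3/e^2$.

Now pass to coordinates with $W_\infty=I$ and take $\epsilon=c/G$, which is inverse polynomial in $n$ by \eqref{eq:kappa0}. Under every linear policy, the LSE needs only $\mathrm{poly}(n)$ samples. Under one saturated linear policy of the same amplitude, every estimator needs $e^{cn}$ samples for large $n$.
\end{example}

\nbf{Constrained LQR.}
An optimal controller can itself be a hiding policy. In setting (i), consider the regulator that minimizes $\E_{A_*}\sum_{t<T}x_t^\top Qx_t$ subject to $\|v_t\|\le a$, with $Q=\lambda\lambda^\top$ and no input penalty. It does at least as well as our policy, so it satisfies \eqref{eq:hidden}. Lemma~\ref{lem:test} applies to any policy, so the lower bound holds for this regulator too.

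\nbf{Tube-based robust MPC.}
This controller applies $u_t=Kx_t+v_t+\eta_t$, where $K$ is stabilizing and $v_t$ solves a constrained program \citep{rawlings2009,li2023}. Whenever it keeps the trajectory in bounded constraint sets, Theorem~\ref{thm:upper} applies to $(A_*+B_*K,B_*)$, with $a$ a bound on the correction $v_t$. The tube depends on the excitation only through $\eta_{\max}$. One can therefore replace i.i.d.\ excitation by square waves of the same amplitude without changing the safety guarantee. If $a<\ein$, this reduces $P_k$ from $\exp(Ck^{1/3})$ to a polynomial.

\section{Conclusion}

We have shown that the equivalence of linear and nonlinear policies for identification depends on noise that drives all states directly. Without such noise, an i.i.d.\ excitation that can overpower the policy has sample complexity $\exp(\Theta(\kappa^{1/3}))$ under nonlinear policies and polynomial sample complexity under linear ones. An excitation that the policy can overpower has sample complexity at best $\exp(\Theta(\kappa^{1/2}))$, however it is designed.

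Four questions remain open. (i) For $\ein\le a\le\eta_{\max}+\nu\sqrt m$, our bounds leave the exponent between $1/3$ and $1/2$; for rotation-invariant excitation this window shrinks to a point as $\nu\to0$. (ii) The constants in the exponents, and their dependence on $m$ and $a$, are not determined. (iii) Our lower bounds use actuator noise, and other singular covariances may permit faster rates. (iv) We have not characterized the control tasks for which the hidden directions need to be learned.

\appendix

\section{Proof of Lemma~\ref{lem:notch}}

Let $N(z)=(1-z)/(1-(1-2\gamma)z)$. On the unit circle,
\begin{equation}\label{eq:denominator}
|1-(1-2\gamma)z|^2=4\gamma^2+(1-2\gamma)|1-z|^2 .
\end{equation}
Hence $|N|\le|N(-1)|=1/(1-\gamma)\le e^{2\gamma}$ on the circle, and $|N(e^{\ii\vartheta})|\le1/2$ for $|\vartheta|\le\gamma$. Define
\[
S_0(z)=\big(N(e^{-\ii\omega}z)\,N(e^{\ii\omega}z)\big)^M .
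\]
This function has real coefficients and $S_0(0)=1$. It satisfies $\|S_0\|_\infty\le e^{4h}\le2$, and $|S_0|\le2\cdot2^{-M}$ on $\mathcal B(\omega,\gamma)$. By Parseval's identity, the squares of its nonconstant coefficients sum to at most $e^{8h}-1\le16h$. This proves the first assertion.

For the second assertion, we multiply $S_0$ by a polynomial with double zeros at $e^{\pm\ii\omega}$. Let $J\ge2$ be an integer. By Dirichlet's approximation theorem there is $1\le l\le7J$ with $l\omega\equiv\vartheta\pmod{2\pi}$ and $|\vartheta|\le1/J$. Put $\Phi(z)=z^l$ if $\vartheta=0$, and otherwise
\[
\Phi(z)=\frac{\sin(J\vartheta)\,z^l-\sin(\vartheta)\,z^{Jl}}{\sin((J-1)\vartheta)} .
\]
Then $\Phi(0)=0$ and $\Phi(e^{\pm\ii\omega})=1$. We have $|\sin J\vartheta|\le|\sin(J-1)\vartheta|+|\sin\vartheta|$ and $|\sin(J-1)\vartheta|\ge\frac2\pi(J-1)|\vartheta|$, so $\|\Phi\|_{\ell_1}\le1+\pi/(J-1)$.

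Let $r=\lceil8/\chi\rceil$ and
\[
S_1=1-(1+1/r)\Phi+\Phi^{r+1}/r .
\]
The polynomial $1-(1+1/r)x+x^{r+1}/r$ has a double zero at $x=1$, so $S_1$ and $S_1'$ vanish at $e^{\pm\ii\omega}$. Also
\[
\|S_1-1\|_{\ell_1}\le\Big(1+\frac1r\Big)\Big(1+\frac\pi{J-1}\Big)+\frac1r\Big(1+\frac\pi{J-1}\Big)^{r+1},
\]
and the right side tends to $1+2/r\le1+\chi/4$ as $J\to\infty$. Fix $J$, depending only on $\chi$, so that it is at most $1+\chi/2$. Then $\|S_1\|_\infty\le3$, and $S=S_1S_0$ satisfies \eqref{eq:notch}.

For $|z|=1$, let $d$ be the distance from $z$ to $\{e^{\pm\ii\omega}\}$. The degree and coefficients of $S_1$ are bounded in terms of $\chi$. So $|S_1|\le C_\chi d^2$ and $|S_1'|\le C_\chi d$, where $C_\chi$ depends only on $\chi$. Next,
\[
N(z)-1=\frac{-2\gamma z}{1-(1-2\gamma)z},\qquad N'(z)=\frac{-2\gamma}{(1-(1-2\gamma)z)^2}.
\]
Every partial product of the $2M$ factors of $S_0$ has modulus at most $2$. Telescoping and the product rule, together with \eqref{eq:denominator}, give $|S_0-1|\le Ch/d$ and $|S_0'|\le Ch/d^2$ with an absolute constant $C$.

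Hence $E=S_1(S_0-1)$ satisfies $\|E'\|_\infty\le C_\chi h$ and $E(0)=0$. Cauchy--Schwarz gives
\[
\|E\|_{\ell_1}\le\Big(\sum_{j\ge1}j^{-2}\Big)^{1/2}\|E'\|_{L^2}\le2C_\chi h .
\]
Since $S-1=(S_1-1)+E$, we obtain $\sum_j|s_j|\le1+\chi$ for $h\le h_\chi:=\chi/(4C_\chi)$. \qed

\section{Proof of Lemma~\ref{lem:test}}

We use the standard device of stopping a Hellinger process; see \citet[Chapter V]{jacod2003}. Put $\xi_t'=\xi_t$ under $A_*$, and $\xi_t'=\xi_t+2\epsilon q\lambda^\top x_t$ under $A'$. In both cases $x_{t+1}=A_*x_t+B_*(u_t+\xi_t')$. So the data are the same function of $(\xi_t')_{t<T}$ and the learner's random seed under both hypotheses. Let $P$ and $P'$ be the two laws of these variables. They differ only by a shift in the conditional density of each $\xi_t'$.

The square root $\varphi$ of the density of one coordinate is absolutely continuous, with $\int(\varphi')^2=\pi^2/(4\nu^2)$. Therefore
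\[
\int\varphi(x)\varphi(x-y)\,dx=1-\tfrac12\int\big(\varphi(x)-\varphi(x-y)\big)^2dx\ge1-\frac{\pi^2y^2}{8\nu^2}.
\]
Multiplying over the coordinates, the two conditional densities $p_t,p_t'$ of $\xi_t'$ have affinity
\[
\int\sqrt{p_tp_t'}\ge1-\iota_t,\qquad\iota_t=\frac{\pi^2\epsilon^2(\lambda^\top x_t)^2}{2\nu^2}.
\]

Let $t_*$ be the first $t$ with $\sum_{s\le t}\iota_s>1/32$. Whether $t_*=t$ is known before $\xi_t'$ is drawn. Let $P''$ use the conditional densities $p_t''=p_t'$ for $t<t_*$ and $p_t''=p_t$ afterwards. The affinity of $P$ and $P''$ is the expectation of $\prod_{t<T}\int\sqrt{p_tp_t''}$ under the law whose conditional densities are proportional to $\sqrt{p_tp_t''}$. On every path this product is at least $1-1/32$. So the total variation distance between $P$ and $P''$ is at most $\sqrt{2/32}=1/4$.

The laws $P''$ and $P'$ agree on $\{t_*\ge T\}$. Hence, for every event $\mathcal A$,
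\[
P(\mathcal A)\le P''(\mathcal A,\ t_*\ge T)+\tfrac14+P(t_*<T)\le P'(\mathcal A)+\tfrac14+32\,\E_{A_*}\sum_{t<T}\iota_t ,
\]
where the last step is Markov's inequality. \qed

\end{document}
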